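# Tight Bounds on Scheduling On-The-Fly Solvers for Symbolic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-the-fly solving interrupts the exploration of a parity game to call a solver on the part seen so far. Laveaux, Wesselink and Willemse determined which vertices such calls can decide, and left their timing to a heuristic. We determine how closely any algorithm can approach the best timing. Suppose that solved vertices are kept between calls, and that some schedule of calls decides the initial vertex in $T$ symbolic steps. For forced cycle detection and for fatal attractors, deciding that vertex without being told the schedule takes $2^{\Theta(T)}$ steps in the worst case, and $\Theta(T^{k+1})$ steps if the schedule has at most a fixed number $k$ of calls. For Zielonka's algorithm the answer is $\Theta(T^3)$, and for solitaire cycle detection it is $\Theta(T^2)$. The lower bounds hold for all randomised algorithms that access edges through predecessor and successor operations. All but the last hold for breadth-first exploration. For forced cycles and fatal attractors we also consider algorithms that may inspect the decision diagrams: unless P = NP, none runs in time polynomial in the input size and the running time of the best schedule.

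## 1 Introduction

Many verification problems reduce to finding the winner of one vertex in a parity game between players $\Diamond$ and $\Box$. Symbolic tools build this game by exploring it from that vertex, and they operate on whole sets of vertices at a time. The winner is often determined long before the exploration ends.

Laveaux, Wesselink and Willemse [1] exploit this by calling a solver on the incomplete game. They characterise the vertices that can be decided at a given moment and prove the characterisation optimal. They then evaluate four solvers: solitaire cycle detection, forced cycle detection, fatal attractors [3] and Zielonka's algorithm [4]. Their theory does not say *when* to make the calls. Their tool spaces them so that solving takes about a tenth of the running time, and their experiments show that this choice affects the outcome.

In this paper we ask how much a better heuristic could achieve. Suppose that the method of [1], with its calls at the best possible moments, decides the initial vertex in $T$ symbolic steps. We determine the worst-case number of steps needed by an algorithm that does not know these moments (Theorems 1 and 2).

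| Solver | Calls in the schedule | Steps needed | Lower bound uses |
|---|---|---|---|
| solitaire cycles | any number | $\Theta(T^2)$ | one priority, exploration that postpones vertices |
| Zielonka | any number | $\Theta(T^3)$ | two priorities, breadth-first |
| forced cycles, fatal attractors | at most $k$, with $k$ fixed | $\Theta(T^{k+1})$ | two and four priorities respectively, breadth-first |
| forced cycles, fatal attractors | any number | $2^{\Theta(T)}$ | as above |

The lower bounds apply to every symbolic algorithm. It may abort calls, change solvers, explore in any order, use randomness and store any number of sets. For forced cycles and fatal attractors, therefore, no such algorithm does essentially better than trying all schedules. For the more powerful solver of Zielonka, a cubic number of steps is enough.

The difference lies in what a call leaves behind. After Zielonka's algorithm, the set of solved vertices depends only on the time of the latest call. After forced cycle detection, it can depend on the times of all calls so far. We construct games in which the solved vertices record the schedule, and this record determines where the final call starts searching a long chain for a missing edge.

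These games are large and have large out-degree, but they admit small decision diagrams. We use this to prove a conditional lower bound on actual running time, which also covers heuristics that consult the clock or the diagrams (Theorem 3). All our results concern the worst case.

*Related Work.* Chatterjee, Dvořák, Henzinger and Loitzenbauer [2] prove that safety and Büchi objectives require $\Omega(|V|)$ symbolic steps. Hiding an optional edge behind the edges of a linear order is their idea, and our chain and our solitaire example adapt their Reductions 3.1 and 3.9. They do not consider incomplete games or schedules. Our contribution is to make such hard instances easy for the method of [1] by timing alone, and to match the resulting bounds. Our ladders resemble the usual examples on which the classical algorithm for Büchi games needs many rounds, see [5]. Hard families such as [6,7] target particular parity game solvers on complete games.

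Schedules of solver calls have been studied for restarts [10] and for planning with increasing horizons [8,9]. Our upper bounds use the same device of running several attempts under a time limit. Those analyses treat calls as independent, whereas our calls inherit solved vertices. Theorem 3 has the form of the non-automatability results for resolution [11] and OBDD proofs [12]. Here the only freedom in a 'proof' is the timing of the calls.

*Structure of the paper.* Section 2 fixes notation and recalls the solvers. Section 3 defines schedules and gives the upper bounds. Section 4 contains the construction and the lower bounds, and Section 5 transfers them to decision diagrams.

## 2 Preliminaries

A *parity game* $G=(V,E,p,(V_\Diamond,V_\Box))$ is a finite directed graph in which each vertex $v$ has an owner and a priority $p(v)\in\mathbb N$. The owner of the current vertex chooses the next one, and loses if there is none. Player $\Diamond$ wins an infinite play iff the least priority seen infinitely often is even. We write $\alpha$ for a player, $\bar\alpha$ for her opponent and $vE$ for the successors of $v$. The sets $\mathsf{pre}(G,U)$ and $\mathsf{post}(G,U)$ contain the predecessors and the successors of $U$.

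*Incomplete games.* Following [1], an *incomplete game* $\mathcal G=(G,I)$ has a set $I$ of vertices whose successors may be unknown. The other vertices are *complete*. The safe control predecessor and the safe attractor are

$$\mathsf{spre}_\alpha(\mathcal G,U)=\{v\in V_\alpha\mid vE\cap U\neq\emptyset\}\cup\{v\in V_{\bar\alpha}\setminus I\mid \emptyset\ne vE\subseteq U\},$$

$$\mathsf{SAttr}_\alpha(\mathcal G,U)=\mu Z.\,(U\cup\mathsf{spre}_\alpha(\mathcal G,Z)).$$

Taking $I=\emptyset$ gives the ordinary operators $\mathsf{cpre}_\alpha$ and $\mathsf{Attr}_\alpha$. The *safe set* is $\mathsf{safe}_\alpha(\mathcal G)=V\setminus\mathsf{Attr}_{\bar\alpha}(G,V_{\bar\alpha}\cap I)$.

Let $\mathsf{Win}_\alpha(\mathcal G)$ be the set of vertices from which $\alpha$ can win without visiting $V_{\bar\alpha}\cap I$. Such a strategy must stay in the safe set, which $\bar\alpha$ cannot leave. So $\mathsf{Win}_\alpha(\mathcal G)$ is the winning region of $\alpha$ in the subgame induced by $\mathsf{safe}_\alpha(\mathcal G)$.

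*Solvers.* Let $P_\alpha$ contain the vertices whose priority has the parity of $\alpha$. Let $P^{=c}$ and $P^{\ge c}$ contain those of priority exactly $c$ and at least $c$. On an incomplete game $\mathcal H$, the solvers of [1] compute the following set $D_\alpha$ for each player.

- *solitaire*: $\nu Z.\,(P_\alpha\cap V_\alpha\cap\mathsf{pre}(\mathcal H,Z))$.
- *cycles*: $\nu Z.\,(P_\alpha\cap\mathsf{spre}_\alpha(\mathcal H,Z))$.
- *fatal*: the union, over the priorities $c$ with the parity of $\alpha$, of the sets $\nu Z.\,(P^{=c}\cap\mu Y.\,(P^{\ge c}\cap\mathsf{spre}_\alpha(\mathcal H,Y\cup Z)))$.
- *zielonka*: $\mathsf{Win}_\alpha(\mathcal H)$. The solver restricts $\mathcal H$ to $\mathsf{safe}_\alpha(\mathcal H)$, awards each player her attractor to the opponent's sinks, and runs Zielonka's algorithm on the rest.

In all cases $D_\alpha\subseteq\mathsf{Win}_\alpha(\mathcal H)$ [1, Section 4.2]. Fixed points are computed by iteration from the empty or the full set, and we call one iteration a *round*.

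Zielonka's algorithm takes the player $\beta$ favoured by the least priority, removes her attractor to that priority, and recursively solves what remains. If $\bar\beta$ wins nothing there, then $\beta$ wins the whole game. Otherwise $\bar\beta$ is awarded her attractor to what she won, and the complement of that attractor is solved recursively.

*Symbolic algorithms.* A *symbolic algorithm* is given everything about its input except $E$. In one *step* it obtains $\mathsf{pre}(G,Y)$ or $\mathsf{post}(G,Y)$ for a set $Y\subseteq V$ of its choice. All other computation is free, as in the lower bounds of [2]. It may be randomised, and on every input it must name the winner of the initial vertex with probability at least $2/3$.

## 3 Schedules

We first make the interleaving of exploring and solving precise.

**Definition 1.** An *instance* consists of a game $G$, an initial vertex $v_0$ and a function $\lambda:V\to\mathbb N$. Let $F_0=\{v_0\}$, and for $t\ge1$ let
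$$C_t=\{v\in F_{t-1}\mid\lambda(v)\le t\},\qquad F_t=\{v_0\}\cup\mathsf{post}(G,C_t).$$
The incomplete game $\mathcal G_t$ at *stage* $t$ has vertex set $F_t$, all edges that start in $C_t$, and incomplete vertices $F_t\setminus C_t$.

The function $\lambda$ allows the exploration to postpone vertices. The choice $\lambda=0$ is breadth-first exploration. We use another choice only in the lower bound for *solitaire*.

The next definition formalises the use of sinks and earlier dominions described in [1, Sections 4.1 and 5.1].

**Definition 2.** A *schedule* is a finite nonempty set $S$ of stages. Its *run* starts with $W_\Diamond=W_\Box=\emptyset$, explores up to stage $\max S$, and makes a *call* at each stage $t\in S$. A call has three phases.

1. For both players, add the complete sinks of $\bar\alpha$ to $W_\alpha$, and replace $W_\alpha$ by $\mathsf{SAttr}_\alpha(\mathcal G_t,W_\alpha)$. Let $\mathcal H$ be $\mathcal G_t$ without $W_\Diamond\cup W_\Box$.
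2. Run the solver on $\mathcal H$ to obtain $D_\Diamond$ and $D_\Box$.
3. For both players, add $\mathsf{SAttr}_\alpha(\mathcal H,D_\alpha)$ to $W_\alpha$.

Vertices in $W_\Diamond\cup W_\Box$ are *solved*. The schedule is *successful* if $v_0$ is solved at the end. Its *cost* is the number of steps in its run.

A stage costs one step. An application of $\mathsf{pre}$, $\mathsf{cpre}$ or $\mathsf{spre}$ in a subgame of $\mathcal G_t$ costs between one and three. In particular, a schedule of cost at most $T$ is a subset of $\{1,\dots,T\}$.

**Lemma 1.** *Throughout a call at stage $t$ we have $W_\alpha\subseteq\mathsf{Win}_\alpha(\mathcal G_t)$, and $\alpha$ wins the latter set in $G$. With solver zielonka, equality holds after the call.*

*Proof.* A strategy witnessing $v\in\mathsf{Win}_\alpha(\mathcal G_t)$ meets only complete vertices of $\bar\alpha$, and these never gain edges. It therefore remains a witness at later stages, and it wins in $G$. In particular, the sets of the two players are disjoint. The set $\mathsf{Win}_\alpha(\mathcal G_t)$ contains the complete sinks of $\bar\alpha$ and is closed under $\mathsf{spre}_\alpha$, so phase 1 preserves the inclusion.

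After phase 1, a player can leave $\mathcal H$ only by moving into her opponent's solved set. A winning strategy never does so, and hence restricts to $\mathcal H$. Conversely, a witness in $\mathcal H$ extends to $\mathcal G_t$, since $\alpha$ can switch strategies when $\bar\alpha$ leaves $\mathcal H$. Thus $\mathsf{Win}_\alpha(\mathcal H)=\mathsf{Win}_\alpha(\mathcal G_t)\setminus W_\alpha$, which gives the claims for phases 2 and 3. ∎

**Definition 3.** For a given solver, $Q(T)$ is the infimum, over all symbolic algorithms, of the worst-case expected number of steps on instances that have a successful schedule of cost at most $T$. We define $Q_k(T)$ likewise, for schedules with at most $k$ calls.

The algorithms below are deterministic and use the value of $T$. If they fail to solve $v_0$, they read the whole graph in $|V|$ steps, so they are correct on every input.

**Proposition 1.** *For each solver, $Q(T)\le T2^T$, and $Q_k(T)\le T(eT/k)^k$ for $1\le k\le T$.*

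*Proof.* Run every eligible subset of $\{1,\dots,T\}$ for at most $T$ steps, and use $\sum_{i\le k}\binom Ti\le(eT/k)^k$. ∎

**Proposition 2.** *For zielonka, $Q(T)=O(T^3)$.*

*Proof.* Mark stage 0, and store empty solved sets with it. For $t=1,\dots,T$ and each marked $t'<t$, attempt a call at stage $t$ from the sets stored with $t'$, and abort it after $T$ steps. If some attempt finishes, mark $t$ and store the result. By Lemma 1, this result does not depend on $t'$. By induction, every stage of every schedule of cost at most $T$ is marked, with the same sets as in its run. There are at most $T^2$ attempts. ∎

**Proposition 3.** *For solitaire, $Q(T)=O(T^2)$.*

*Proof.* We maintain sets $U_\Diamond,U_\Box$, initially empty. At each stage $t\le T$, put $R_\alpha=P_\alpha\cap V_\alpha\cap F_t$ and do the following.

(a) For both players, add the complete sinks of $\bar\alpha$ to $U_\alpha$, and then add $\mathsf{spre}_\alpha(\mathcal G_t,U_\alpha)$ to it $T$ times in succession.

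(b) For both players, iterate $g(Z)=U_\alpha\cup((R_\alpha\setminus U_{\bar\alpha})\cap\mathsf{pre}(\mathcal G_t,Z))$ from $F_t$ for $T+2$ rounds. If the last round changes nothing, replace $U_\alpha$ by the result.

(c) Repeat (a).

This takes $O(T^2)$ steps in total. From a fixed point of $g$, player $\alpha$ can reach $U_\alpha$ or stay in $R_\alpha$ forever. Hence $U_\alpha\subseteq\mathsf{Win}_\alpha(\mathcal G_t)$ throughout.

Fix a schedule of cost at most $T$. We show by induction that $W_\alpha\subseteq U_\alpha$ after each of its calls. By monotonicity, (a) finds everything that phase 1 finds.

For phase 2, let $B$ be the set of vertices of $\mathcal H$ in $R_\alpha\setminus D_\alpha$. The first vertex of a path with $j$ edges inside $B$ survives $j$ rounds of the solver. All such paths therefore have fewer than $T$ edges. From round 1 on, the iterates of $g$ lie between $U_\alpha\cup D_\alpha$ and $U_\alpha\cup D_\alpha\cup B$. A vertex that drops out in a round $j\ge2$ thus lies in $B$, and it has a successor that dropped out in round $j-1$. So nothing drops out in round $T+2$, and (b) adds $D_\alpha$ to $U_\alpha$.

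Finally, $\mathsf{spre}_\alpha(\mathcal H,Z)\subseteq\mathsf{spre}_\alpha(\mathcal G_t,Z\cup W_\alpha)$, so (c) finds everything that phase 3 finds. ∎

## 4 Games That Record Their Schedule

We now show that Propositions 1–3 are essentially optimal.

### 4.1 Construction

Fix $m,n\ge1$ and $1\le k\le m+1$. Put $r=2m+4$ and $h=r+n+1$. The $m$ stages $4,6,\dots,2m+2$ are *early*, and the $n$ stages $r+1,\dots,r+n$ are *late*. A *candidate* is a schedule consisting of fewer than $k$ early stages and one late stage.

List the candidates as $S_1,\dots,S_M$ in increasing order of $\sum_{t\in S}2^t$. Write $\ell_b=\max S_b$, and let $\#_t(S)$ be the number of elements of $S$ that are at least $t$. There are
$$N=nM=n^2\sum_{i<k}\binom mi$$
*positions* $q=1,\dots,N$. Position $q$ belongs to *block* $b(q)=\lceil q/n\rceil$.

For a set $X$ of positions, the table below defines the game $\Gamma_X$, which is explored breadth-first. For the solver *fatal* we use the priorities in parentheses, where given.

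| Vertex | Range | Owner | Priority | Level | Successors |
|---|---|---|---|---|---|
| $v_0=a_1$ | | $\Box$ | 3 (1) | 1 | $a_2$, $s_2$ |
| $a_j$ | $j$ even, $2\le j\le r$ | $\Diamond$ | 3 | $j$ | $v_0$, and $a_{j+1}$ (or $w_1$ if $j=r$) |
| $a_j$ | $j$ odd, $3\le j<r$ | $\Box$ | 4 | $j$ | $a_{j+1}$ |
| $\top$ | | $\Box$ | 4 | 3 | none |
| $s_t=y_{t,0}$ | $2\le t\le h$ | $\Diamond$ | 4 | $t$ | $\top$, all vertices of level $t+1$ |
| $x_{t,i}$ | $3\le t\le h$, $1\le i<k$ | $\Box$ | 4 | $t$ | $x_{t,i}$, $y_{t,i-1}$ |
| $y_{t,i}$ | $3\le t\le h$, $1\le i<k$ | $\Diamond$ | 3 (2) | $t$ | $x_{t,i}$ |
| $d_b$ | $1\le b\le M$ | $\Diamond$ | 3 (2) | $\ell_b$ | all $y_{t,i}$ with $3\le t\le\ell_b+1$ and $i=\#_t(S_b)<k$ |
| $w_q$ | $1\le q\le N$ | $\Diamond$ | 4 | $\ell_{b(q)}$ | $v_0$, $u_q$ |
| $w_{N+1}$ | | $\Diamond$ | 4 | $h$ | $v_0$ |
| $u_q$ | $1\le q\le N$ | $\Box$ | 4 | $\ell_{b(q)}$ | $w_1,\dots,w_q$; all $d_b$ with $b<b(q)$; and $w_{q+1}$ if $q\notin X$ |

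We call the $a_j$ the *path*, the $s_t$ the *hubs*, the $d_b$ the *guards*, and the $w_q$ and $u_q$ the *chain*. The pair $x_{t,i},y_{t,i}$ is *rung* $i$ of *ladder* $t$.

No edge raises the level by more than one, and every vertex other than $v_0$ has a predecessor one level lower. So at stage $t$ the vertices of level at most $t$ are complete, and those of level $t+1$ are incomplete.

The construction works as follows. Each call solves one more rung of every explored ladder, so ladder $t$ counts the calls from stage $t$ on. Guard $d_b$ compares these counts with those of $S_b$. Under schedule $S_b$, the guards eliminate all blocks after $b$ at once, and the final call only has to search block $b$.

**Lemma 2.** *If $X=\emptyset$, then $\Box$ wins $v_0$. Otherwise $\Diamond$ wins every vertex of $\Gamma_X$.*

*Proof.* If $X=\emptyset$, player $\Box$ moves from $v_0$ to $a_2$ and from each $u_q$ to $w_{q+1}$. Every play then returns to $v_0$ infinitely often, and the priority of $v_0$ is minimal and odd.

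Let $q\in X$. Player $\Diamond$ wins the hubs by moving to $\top$. A play in a ladder reaches a hub or ends up looping on priority 4, so she wins the ladders and the guards. From $w_1$ she always moves from $w_j$ to $u_j$. The play then enters a guard, or stays among the chain vertices of index at most $q$, which have priority 4. So she wins $w_1$, hence the path, hence every $w_j$, and hence every $u_j$. ∎

### 4.2 The Right Schedule

In this subsection, $X$ contains a position of block $b$, and we follow the run of $S_b$. By Lemmas 1 and 2, $W_\Box$ stays empty. Write $\ell=\ell_b$, let $q^*$ be the largest element of $X$ in block $b$, and put
$$K=\{w_q,u_q\mid q\le q^*\}.$$
For a given call, let $A$ be the set of stages of the calls so far, including the present one, and put
$$L=\{x_{t,i}\mid i=\#_t(A),\ 1\le i<k\}.$$
An early call is *regular* if its phases 2 and 3 solve exactly the rungs that meet $L$. Lemmas 3–5 assume that all previous calls were regular. Propositions 4 and 5 establish this by induction. All implied constants are independent of $m$, $n$ and $k$.

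**Lemma 3.** *Phase 1 takes $O(1)$ steps. After it, the solved vertices are $\top$, the complete hubs, the rungs $i<\#_t(A)$ of each ladder $t$, and the complete guards with a successor among these. In particular, $y_{t,i}$ is solved iff $i<\#_t(A)$, also for $i=0$.*

*Proof.* The stated rungs are those solved by the previous calls. Once $\top$ is present, one round adds the complete hubs and another adds the stated guards.

Nothing else is attracted. A complete unsolved $x_{t,i}$ belongs to $\Box$ and has a loop, and it is the only successor of $y_{t,i}$. In the union of the path and the chain, $\Diamond$ has no edge that leaves, and every complete vertex of $\Box$ has an edge that stays. ∎

**Lemma 4.** *After phase 1 of the last call, every $d_{b'}$ with $b'<b$ is solved, and $d_b$ is not.*

*Proof.* Here $A=S_b$. The successors of $d_b$ have the form $y_{t,\#_t(A)}$, so they are unsolved.

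Let $b'<b$. Then $d_{b'}$ is complete. The largest stage $t^*$ on which $S_b$ and $S_{b'}$ differ belongs to $S_b$. For $t=\min(t^*,\ell_{b'}+1)$ we have $\#_t(S_{b'})<\#_t(S_b)\le k$. Thus $y_{t,\#_t(S_{b'})}$ is a solved successor of $d_{b'}$. ∎

*Example 1.* For $m=2$, $n=1$ and $k=3$, the candidates are $\{9\}$, $\{4,9\}$, $\{6,9\}$ and $\{4,6,9\}$. Guard $d_2$ has successors $y_{3,2},y_{4,2},y_{5,1},\dots,y_{9,1}$ and $s_{10}$. Under schedule $\{4,9\}$, none of them is solved when the solver starts at stage 9. Under $\{6,9\}$, the first call solves $y_{5,1}$, so phase 1 of the last call removes $d_2$. ∎

Let $q'$ be the largest position for which $u_{q'}$ has level $\ell$.

**Lemma 5.** *The set $\mathsf{safe}_\Diamond(\mathcal H)$ omits exactly the incomplete vertices of $\Box$. The set $\mathsf{safe}_\Box(\mathcal H)$ omits exactly the incomplete vertices of $\Diamond$ and the guards. Both are computed in $O(1)$ steps.*

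*Proof.* At an early stage $t$ there are no guards, and the only edge of $\mathcal H$ into an incomplete vertex is $a_t\to a_{t+1}$. Since $t$ is even, $a_{t+1}$ belongs to $\Box$, and $\Diamond$ can avoid it by moving to $v_0$.

In the last call, all complete guards of $\mathcal H$ have level $\ell$, by Lemma 4. The edges into incomplete vertices are those from these guards to $s_{\ell+1}$, and possibly $u_{q'}\to w_{q'+1}$. Both targets belong to $\Diamond$. Her attractor to them takes the guards. It takes no $u_q$, since each has the successor $w_1$. ∎

**Proposition 4.** *For cycles and fatal, schedule $S_b$ is successful and has cost $O(m+n)$.*

*Proof.* Consider a call whose predecessors were regular. We first analyse phase 2.

*Solver cycles, player $\Diamond$.* Round 1 leaves only complete vertices of priority 4. Round 2 removes the remaining $a_j$ and all $x_{t,i}\notin L$, since each belongs to $\Box$ and has a successor in $\mathcal H$ of another priority. The vertices of $L$ have only their loops in $\mathcal H$, so they stay. An early call thus yields $D_\Diamond=L$ in $O(1)$ rounds.

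In the last call, Lemma 4 shows that the vertices $u_q\in K$ have all their successors in $\mathcal H$ inside $K$. So $K$ stays as well. Every complete $u_q$ beyond block $b$ has the successor $d_b$ and is gone after round 2, and the corresponding $w_q$ is gone after round 3. For $q>q^*$ in block $b$, the vertex $u_q$ is removed one round after $w_{q+1}$, and $w_q$ one round later. Hence $D_\Diamond=L\cup K$ after $2n+O(1)$ rounds.

*Solver cycles, player $\Box$.* Round 1 leaves only complete vertices of priority 3. Round 2 removes the $a_j$ with $j$ even and the $y_{t,i}$, since they belong to $\Diamond$ and have a successor of priority 4 in $\mathcal H$. After round 3, the guards and $v_0$ are gone too.

*Solver fatal.* In the first outer round $Z$ is the full set, so the inner iteration takes at most two rounds. From then on $Z\subseteq P^{=c}$.

- Case $c=4$. Let $f(Z)=P^{=4}\cap\mathsf{spre}_\Diamond(\mathcal H,Z)$. If $f(Z)\subseteq Z$, the inner iteration returns $f(Z)$ within two rounds, because $P^{\ge4}=P^{=4}$. So the outer iteration is the one analysed above for $\Diamond$.
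- Case $c=3$. The inner iteration adds only vertices $a_j$ with $j\ge3$ odd, and then stops: their predecessors belong to $\Diamond$ and have an edge to $v_0\notin P^{\ge3}$. The next $Z$ is empty.
- Case $c=2$. The inner iteration adds only guards, for the reasons given in the proof of Lemma 3. The next $Z$ therefore consists of guards. No guard has a guard as a successor, so the following $Z$ is empty.
- Case $c=1$. Every predecessor of $v_0$ in $\mathcal H$ belongs to $\Diamond$ and has another successor in $\mathcal H$, since $w_{N+1}$ is never complete during the run. The next $Z$ is empty.

Both solvers thus return the same sets, in $O(1)$ steps for an early call and $O(n)$ steps for the last.

In an early call, phase 3 adds to $L$ only the $y_{t,i}$ with $x_{t,i}\in L$. So the call is regular and costs $O(1)$. In the last call, the attractor stops gaining rungs and guards after $O(1)$ rounds. It gains $a_r,\dots,a_1=v_0$ in $r$ rounds, then all complete $w_q$ in one round, and then only vertices $u_q$, in one further round. Including the exploration, the total cost is $O(k+r+n)=O(m+n)$. ∎

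The authors of [1] also run these solvers on the safe subgames, using $\mathsf{cpre}$. Proposition 4 holds for those variants too. The safe sets are cheap by Lemma 5, and on subsets of the safe set, $\mathsf{cpre}_\alpha$ in the safe subgame equals $\mathsf{spre}_\alpha$ in $\mathcal H$ [1, Lemma 3]. The same operators are therefore iterated towards the same greatest fixed points, from smaller starting sets.

**Proposition 5.** *For zielonka and $k=2$, schedule $S_b$ is successful and has cost $O(m+n)$.*

*Proof.* Each ladder has one rung, so $L$ contains all complete $x_{t,1}$ of $\mathcal H$. Phase 3 adds nothing to $D_\alpha$. By Lemmas 3 and 5, it remains to solve the two safe subgames in each of at most two calls. A sink-free subgame in which all priorities are 4 takes $O(1)$ steps.

*Early call.* In the $\Diamond$-safe subgame the sinks are isolated. The $\Box$-attractor to priority 3 takes $O(1)$ rounds and leaves $L$. The $\Diamond$-attractor to $L$ consists of the rungs. What remains is the explored path, which the second recursive call awards to $\Box$ in $O(1)$ steps. So the call is regular.

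In the $\Box$-safe subgame, the $\Diamond$-attractor to the sinks takes the path in $O(r)$ rounds. The rungs are solved as before.

*Last call, $\Diamond$-safe subgame.* The $\Box$-attractor to the sinks adds at most $u_{q'}$, because $w_{q'}$ has an edge to $v_0$ and every complete guard has an edge to $y_{\ell,1}$.

Next, the $\Box$-attractor to priority 3 takes the path, the $y_{t,1}$, the guards and the chain beyond block $b$ in $O(1)$ rounds. It then descends block $b$ at two rounds per position, and leaves exactly $L\cup K$. Player $\Diamond$ wins this subgame. Her attractor to it takes the $y_{t,1}$, the guards and the path, then all $w_q$, and then all $u_q$, in $r+O(1)$ rounds. Nothing is left for the second recursive call, and $v_0\in D_\Diamond$.

*Last call, $\Box$-safe subgame.* There are no guards, and the sinks are isolated. The $\Box$-attractor to priority 3 takes the path and the $y_{t,1}$ in $O(1)$ rounds. The rest has priority 4, and the $\Diamond$-attractor to it takes everything in $r+O(1)$ rounds. ∎

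### 4.3 Lower Bounds

Without the schedule, an algorithm has to find the missing edge. As in [2], it can test only one position per step.

**Lemma 6.** *For every symbolic algorithm there is a position $q$ such that the algorithm takes at least $N/36$ steps in expectation on $\Gamma_{\{q\}}$.*

*Proof.* Say that a step *tests* $q$ if its results on $\Gamma_\emptyset$ and $\Gamma_{\{q\}}$ differ. These games differ only in the edge $u_q\to w_{q+1}$, and both contain $u_i\to w_j$ whenever $j\le i$. So $\mathsf{pre}(G,Y)$ can test $q$ only if $q+1$ is the least index $j$ with $w_j\in Y$. Likewise, $\mathsf{post}(G,Y)$ can test $q$ only if $q$ is the greatest index $i$ with $u_i\in Y$. Each step thus tests at most one position.

Suppose that the expected number of steps is at most $\theta$ on every $\Gamma_{\{q\}}$. Consider the event that the algorithm answers $\Diamond$ within $6\theta$ steps. By Lemma 2 and Markov's inequality, its probability is at least $2/3-1/6$ on $\Gamma_{\{q\}}$. On $\Gamma_\emptyset$ it is at most $1/3$.

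With the same random choices, the two executions agree until $q$ is tested. So on $\Gamma_\emptyset$, each $q$ is tested within $6\theta$ steps with probability at least $1/6$. Summing over $q$ gives $6\theta\ge N/6$. ∎

**Theorem 1.** *There is an $\varepsilon>0$ such that, for cycles and for fatal,*
$$T\left(\frac{\varepsilon T}{k}\right)^k\le Q_k(T)\le T\left(\frac{eT}{k}\right)^k\qquad\text{for all }1\le k\le\varepsilon T.$$
*Hence $Q_k(T)=\Theta(T^{k+1})$ for fixed $k$, and $Q(T)=2^{\Theta(T)}$. The lower bounds hold for breadth-first exploration, with two priorities for cycles and four for fatal.*

*Proof.* The upper bounds are Proposition 1. By Proposition 4, there is a constant $\gamma\ge1$ such that every $\Gamma_{\{q\}}$ has a successful schedule with at most $k$ calls and cost at most $\gamma(m+n)$.

Take $\varepsilon=1/(576\gamma^2)$ and $m=n=\lfloor T/(2\gamma)\rfloor$. For $1\le k\le\varepsilon T$ we have $m\ge T/(4\gamma)\ge k$. Lemma 6 gives
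$$Q_k(T)\ge\frac{m^2}{36}\binom m{k-1}\ge\frac m{36}\binom mk\ge\frac m{36}\left(\frac mk\right)^k\ge T\left(\frac{\varepsilon T}k\right)^k.$$
For the bound on $Q(T)$, take $k=\lfloor\varepsilon T/2\rfloor$. ∎

**Theorem 2.** *For zielonka, $Q(T)=\Theta(T^3)$. The lower bound holds for breadth-first exploration, two priorities and at most two calls. For solitaire, $Q(T)=\Theta(T^2)$. The lower bound holds for one priority and one call, with an exploration that postpones vertices.*

*Proof.* The upper bounds are Propositions 2 and 3. For *zielonka*, apply Proposition 5 and Lemma 6 with $k=2$ and $m=n=\Theta(T)$. Then $N=n^2(n+1)$.

For *solitaire*, let $N=n^2$. Take vertices $v_0,\dots,v_N$, all owned by $\Diamond$ and of priority 0, with edges $v_i\to v_j$ for $i<j$ and $\lambda(v_i)=1+\lceil i/n\rceil$. Player $\Diamond$ loses $v_0$, but wins it if a loop is added at any $v_q$ with $q\ge1$.

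With that loop present, make one call at stage $\lambda(v_q)\le n+1$. Fewer than $n$ vertices beyond $v_q$ are then complete. Each fixed point is therefore reached in $O(n)$ rounds, and $D_\Diamond=\{v_0,\dots,v_q\}$. So this schedule is successful and has cost $O(n)$.

The loop affects $\mathsf{pre}(G,Y)$ only if $q$ is the greatest index in $Y$, and $\mathsf{post}(G,Y)$ only if it is the least. The argument of Lemma 6 gives the lower bound $n^2/36$, and we take $n=\Theta(T)$. ∎

## 5 Decision Diagrams

A tool can observe more than a symbolic algorithm: it can time its operations and inspect the representation of the edges. Its steps also vary in cost. We therefore also consider actual running time.

A *succinct instance* has finitely many *locations*, each with an owner and a priority. A location stands either for one vertex, or for one vertex per word $z\in\{0,1\}^m$. For each pair of locations, the edges are given by an ordered binary decision diagram [13]. The bits of the source word $z$ and the target word $z'$ are interleaved, most significant first.

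Exploration is breadth-first. A run stores a set as one diagram per location, and uses the standard memoised Boolean operations and relational product. We call the instance *$(T,\tau)$-easy* if its size is at most $\tau$ and some successful schedule has cost at most $T$ and running time at most $\tau$. Trying all schedules solves such an instance in time $2^T\tau^{O(1)}$.

The exponential time hypothesis (ETH) [14] states that, for some $\delta>0$, 3-SAT with $m$ variables cannot be decided in time $O(2^{\delta m})$.

**Theorem 3.** *Let the solver be cycles or fatal, and consider deterministic algorithms that determine the winner of $v_0$ in every succinct instance. Unless P = NP, none takes time $\tau^{O(1)}$ on all $(T,\tau)$-easy instances. Under ETH, none takes time $2^{o(T)}\tau^{O(1)}$ on them.*

*Proof.* Let $\varphi$ be a nonempty 3-CNF formula with $m$ variables. Take $n=1$ and $k=m+1$, so that $N=M=2^m$. Identify position $q$ with the binary word for $q-1$. Its bits say which early stages belong to $S_q$, latest first. Let $X$ be the set of words that satisfy $\varphi$.

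In $\Gamma_X$, replace each $w_q$ by one copy per clause. The copies inherit all incoming and outgoing edges, with one exception: $u_q$ has an edge to a copy of $w_{q+1}$ iff the word of $q$ falsifies the clause of that copy.

Merging the copies preserves owners, priorities and levels. It also maps the successors of each vertex onto the successors of its image in $\Gamma_X$. So winners are preserved, and a run on the new game computes exactly the preimages of the sets in the run on $\Gamma_X$. By Lemma 2, $\Diamond$ wins $v_0$ iff $\varphi$ is satisfiable. In that case, Proposition 4 gives a successful schedule of cost $O(m)$.

*Size of the instance.* We use one location with words for the $u_q$, one for the guards, and one per clause for the copies of $w_1,\dots,w_N$. Each of the $O(m^2+|\varphi|)$ other vertices has its own location. The relations between two words are:

- $z'=z$, from $w$ to $u$;
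- $z'<z$, from $u$ to $d$;
- $z'\le z$, or $z'=z+1$ and $z$ falsifies the clause, from $u$ to $w$.

These have diagrams of bounded width. An edge from a guard to $y_{t,i}$ depends on the number of ones in a prefix of $z$, which needs width $O(m)$. All other relations have bounded width. The instance can thus be built in polynomial time.

*Size of the computed sets.* Outside the last call, all computed sets are unions of locations. For an arbitrary set $Y$, the set $\mathsf{pre}(G,Y)$ has the following form.

- On location $u$ it is an upward closed interval of words, because the successor sets of $u_1,u_2,\dots$ are nested.
- On a location $w$ it is the full set or the $u$-part of $Y$.
- On location $d$ it is a union of conditions of the form 'the prefix of length $j$ has $i$ ones'. Any such union has width $O(m)$.

Every set in the last call is a Boolean combination of a bounded number of predecessor sets and unions of locations. Indeed, an iterate refers to earlier iterates of its own fixed point only through $\mathsf{pre}$, and there are three phases and at most four priorities. So all $u$-parts have bounded width, and hence so do all $w$-parts. All $d$-parts have polynomial width.

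*Running time.* The Boolean operations take polynomial time. A relational product visits polynomially many pairs of nodes, so it suffices to bound its intermediate results. Between $u$ and $w$, both operands have bounded width, and by the subset construction so do these results. From $u$ to $d$, each result is an upward closed interval in the remaining bits of $z$. In every other product at most one side carries a word, so either all variables are quantified or none is. The run therefore takes polynomial time.

A satisfiable $\varphi$ thus yields an instance that is $(T,\tau)$-easy with $T=O(m)$ and $\tau$ polynomial in $|\varphi|$. Run the supposed algorithm for the time it is allowed on such instances, and accept iff it answers $\Diamond$. This decides 3-SAT in polynomial time in the first case, and in time $O(2^{\delta m})$ for every $\delta>0$ in the second. ∎

## 6 Conclusion

We have determined the worst-case number of symbolic steps needed to compete with the best schedule, for each of the four solvers of [1]. It is quadratic for solitaire cycles and cubic for Zielonka's algorithm, and simple schemes that abandon slow computations attain these bounds. For forced cycles and fatal attractors, each additional call raises the exponent by one, and no polynomial bound covers all schedules. Under standard assumptions, access to the decision diagrams does not restore such a bound.

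Two questions remain open. Our lower bound for solitaire cycles postpones vertices, and we do not know whether breadth-first exploration admits a subquadratic bound. We also do not know whether Theorem 3 holds for games of bounded out-degree.
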